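# Meta-Learning Ridge Regression beyond Algorithmic Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

A meta-learner sees $n$ tasks with $k$ examples each. It has to predict how ridge regression with parameter $\lambda$ will perform on a future task with $m$ examples. We determine the smallest sufficient $k$, up to logarithmic factors, with no assumption on the environment or the dimension. With unlimited tasks it is $\min\{m,(m/\lambda)^{1/4},\lambda^{-1/2}\}$, and we also find its dependence on $n$. Training tasks smaller than the future task therefore suffice down to $\lambda\approx m^{-3}$, although uniform stability is lost at $\lambda\approx m^{-1}$. We give applications to the selection of a feature map and to CP-Regression.

## 1 Introduction

We study how small the tasks in a learner's past may be, if they are to reveal its performance on a larger task in the future.

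Maurer [11], working in Baxter's model [3], gives two routes to the transfer risk of an algorithm trained on $m$ examples. The leave-one-out estimator is unbiased, but needs past tasks with $m+1$ examples. The empirical estimator needs only $m$, and its bias is controlled by stability. For ridge regression this costs a term $4/(m\lambda)$, which no number of tasks reduces and which makes the bound vacuous for $\lambda\le1/m$. Unequal sample sizes are left there as an open problem.

For general algorithms even one missing example can be fatal. Let a task be uniform on the graph of a function on a large finite field. A uniformly random function and a random polynomial of degree less than $m$ generate the same distribution of $m$-samples, as in secret sharing [16]. Yet interpolation from $m$ examples almost always fails in the first environment and almost always succeeds in the second.

Does ridge regression become equally opaque once it ceases to be stable? We show that it does not, and we find how the required size of the past tasks depends on the size of the future one.

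**Transfer Risk.** Data points are pairs $z=(x,y)\in Z$, where $y\in[0,1]$ and $x$ lies in the unit ball of an infinite-dimensional separable real Hilbert space $H$. For $0<\lambda\le1$ and $S\in Z^m$, ridge regression returns
$$A(S)=\arg\min_{h\in H}\ \frac1m\sum_{i=1}^m(\langle h,x_i\rangle-y_i)^2+\lambda\|h\|^2 .$$
A task is a distribution $D$ on $Z$, and an environment $\mathcal E$ is a distribution of tasks. Put
$$\rho(D)=E_{S\sim D^m}E_{(x,y)\sim D}(\langle A(S),x\rangle-y)^2,\qquad \mathbf R_m(A,\mathcal E)=E_{D\sim\mathcal E}\,\rho(D).$$
The meta-sample $\mathbf S=(S_1,\dots,S_n)$ consists of independent draws from $\mathbf D_{\mathcal E}=E_{D\sim\mathcal E}D^k$. Its samples have size $k\geq 1$, not $m$.

**The Method.** A $k$-sample gives unbiased estimates of polynomials of degree $k$ in $D$. Approximating the regularized inverse covariance by a polynomial in the covariance takes degree about $\lambda^{-1/2}$. This is no better than a held-out example once $\lambda\le m^{-2}$.

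We use a polynomial in a different operator, namely one random pass of stochastic gradient descent over the future sample. About $d=(m\lambda)^{-1/2}$ repetitions of the *same* pass give an approximate inverse. The expected result, as a function of the length of the pass, can be read off from the powers of a positive contraction on a tensor power of $H$. It can therefore be extrapolated from passes of length about $\sqrt{md}=(m/\lambda)^{1/4}$.

**Results.** Define
$$Q=\min\Big\{\frac1\lambda,\sqrt{\frac m\lambda}\Big\},\qquad \kappa=\min\Big\{m,\ \sqrt Q+\frac Q{\ln n}\Big\}.$$

**Theorem 1** *There are absolute constants $c_0,c_1>0$ such that the following holds for all $m\geq 1$, $0<\lambda\le1$ and $n\ge(3/\lambda)^{16}$.*

*1. If $0<\epsilon\le1$ and $k\ge c_1\kappa\ln^5(3/(\lambda\epsilon))$, there is an estimator $\mathbf l:Z^k\to[-n^{1/4},n^{1/4}]$ with*
$$|E_{S\sim D^k}\mathbf l(S)-\rho(D)|\le\epsilon\quad\text{for every task }D.\tag{1}$$
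*Hence for every environment, with probability at least $1-\delta$,*
$$\Big|\mathbf R_m(A,\mathcal E)-\frac1n\sum_{i=1}^n\mathbf l(S_i)\Big|\le\epsilon+n^{-1/4}\sqrt{2\ln(2/\delta)}.\tag{2}$$

*2. If $k\le c_0\kappa/\ln(3/\lambda)$, there are environments with $\mathbf R_m(A,\mathcal E_1)-\mathbf R_m(A,\mathcal E_0)\ge1/10$ such that $\mathbf D_{\mathcal E_0}$ and $\mathbf D_{\mathcal E_1}$ have total variation distance at most $1/(20n)$. This includes $n=\infty$, where the two distributions coincide.*

In the second case the laws of the two meta-samples are within distance $1/20$, so no method can estimate the transfer risk reliably. For $n=\infty$ there are three regimes.

| Size of the future task | Examples needed per past task, up to logarithms |
|---|---|
| $m\le\lambda^{-1/3}$ | $m$ |
| $\lambda^{-1/3}\le m\le\lambda^{-1}$ | $(m/\lambda)^{1/4}$ |
| $m\ge\lambda^{-1}$ | $\lambda^{-1/2}$ |

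At $\lambda=m^{-2}$, for example, both standard methods need about $m$ examples, while the true requirement is $m^{3/4}$. The theorem also gives the price of the saving: $k\ln n$ must be about $Q$.

The upper bound rests on a deterministic fact about ridge regression. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$.

**Theorem 2** *Let $0<\delta\le1$, $u\ge1$ and $L=\ln(3/(\lambda\delta))$. There are $j\lesssim L^4(\sqrt Q+Q/u)$ and $\psi:Z^j\to H$ such that, for every $S\in Z^m$,*
$$\Big\|A(S)-\frac1{m^j}\sum_{i_1,\dots,i_j=1}^m\psi(z_{i_1},\dots,z_{i_j})\Big\|\le\delta .$$
*Moreover $\|\psi\|\le M$, where $M=e^u/\lambda$ if $m\lambda\ge1$, and $\ln M\lesssim L(u+L)$ otherwise.*

**Outline of the Paper.** Section 2 collects notation. Theorem 2 is proved in section 3 and Theorem 1 in section 4. Section 5 discusses earlier results and the origins of the techniques. Section 6 applies Theorem 1 to two meta-algorithms.

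## 2 Definitions and Notation

**Operators.** We write $ab^*$ for the operator $v\mapsto\langle b,v\rangle a$, and $\preceq$ for the order on self-adjoint operators. Scalars are identified with multiples of the identity $I$. Given $S\in Z^m$, let $H_S$ be the span of its inputs, and put
$$\Lambda=m\lambda,\quad \Gamma=\sum_{i}x_ix_i^*,\quad C=\frac{\Gamma}{m},\quad B=\Gamma(I+\Gamma)^{-1},\quad b_S=\frac1m\sum_i y_ix_i .$$
Then $A(S)=(C+\lambda)^{-1}b_S$ and $\|A(S)\|\le\lambda^{-1/2}$. If $\Lambda\ge1$ then $Q=1/\lambda$. If $\Lambda<1$ then $Q=m/\sqrt\Lambda\ge m$, and both $m$ and $1/\Lambda$ are at most $1/\lambda$.

**Passes.** Let $i_1,i_2,\dots$ be independent and uniform on $\{1,\dots,m\}$, and let $\xi_t=x_{i_t}$. For a step size $0<\eta\le1$, the *pass* of length $t$ is the contraction
$$W_t=(I-\eta\xi_t\xi_t^*)\cdots(I-\eta\xi_1\xi_1^*),\qquad W_0=I.$$
We have $EW_t=(I-\eta C)^t$. In section 3 the sample is fixed and all expectations refer to the indices. The symbol $E_{t}$ denotes conditioning on $i_1,\dots,i_t$.

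**Representable Functions.** An operator-valued function $\Psi$ on $Z^m$ is *$(j,M)$-representable* if $\Psi(S)=E\,\psi(z_{i_1},\dots,z_{i_j})$, where $\psi$ is a fixed noncommutative polynomial in the operators $xx^*$ of its arguments and $\|\psi\|\le M$ on $Z^j$. We call $j$ the *order* and $M$ the *bound*.

A linear combination $\sum c_t\Psi_t$ is $(\max j_t,\sum|c_t|M_t)$-representable. A product $\Psi_1\Psi_2$ is $(j_1+j_2,M_1M_2)$-representable, by using independent indices for the two factors. Applying $\Psi$ to $b_S$ takes one more index and does not increase the bound.

**Polynomials.** The sum of the absolute values of the coefficients of $q$ is written $|q|_1$. The Chebyshev polynomials are defined by $\mathcal T_i(\cos\theta)=\cos i\theta$. Their recurrence gives $|\mathcal T_i|_1\le(1+\sqrt2)^i\le e^i$.

For the parameter $u\ge1$ of Theorem 2 we put $N(t)=\sqrt t+t/u$. Note that $N(at)\le aN(t)$ for $a\ge1$.

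## 3 Approximation by Small Subsamples

### 3.1 Shortening a Power

The first lemma is the approximation of monomials in [13] and [15], applied in blocks to keep the coefficients small.

**Lemma 3** *For every integer $T\ge0$ and every $\tau\ge1$ there is a polynomial $q$ of degree at most $4N(T\tau)$ with $|q|_1\le e^u$ and $|v^T-q(v)|\le2e^{-\tau}$ on $[0,1]$.*

**Proof.** We may assume $T\ge1$. Put $b=\lceil2T\tau/u^2\rceil$ and write $T=bs+t$ with $0\le t<b$. If $Y$ is a sum of $s$ independent random signs, then $\cos^s\theta=E\cos Y\theta$, that is, $v^s=E\,\mathcal T_{|Y|}(v)$. Let $d=\sqrt{2s\tau}\le u$ and
$$q(v)=v^t\,E\big[\mathcal T_{|Y|}(v^b)\,1_{|Y|\le d}\big].$$
Hoeffding's inequality gives the error bound, and $|q|_1\le e^d\le e^u$. The degree is at most
$$b-1+\sqrt{2Tb\tau}\le 2T\tau/u^2+\sqrt{2T\tau}+2T\tau/u\le4N(T\tau).\qquad\blacksquare$$

**Lemma 4** *For $\nu,\delta\in(0,1]$ there is a polynomial $J$ in $C$ with $\|J-\nu(C+\nu)^{-1}\|\le\delta$ for all $S$, which is $(j,e^u)$-representable with $j\lesssim\ln^2(3/\delta)\,N(1/\nu)$.*

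**Proof.** We have
$$\nu(C+\nu)^{-1}=\sum_{t\ge0}\nu(1+\nu)^{-t-1}(I-C)^t,$$
and the weights sum to one. Discarding the terms with $t\ge\ln(2/\delta)/\ln(1+\nu)$ costs at most $\delta/2$. Replace each remaining power using Lemma 3 with $\tau=\ln(4/\delta)$. Finally, $(I-C)^t$ is $(t,1)$-representable by a pass with $\eta=1$. ■

For $\Lambda\ge1$ this proves Theorem 2. Take $\nu=\lambda$ and accuracy $\lambda\delta$, and approximate $A(S)$ by $Jb_S/\lambda$. The rest of the section treats $\Lambda<1$.

### 3.2 A Single Pass

The operator $\Gamma$ may have norm $m$, whereas a pass always has norm at most one. We show that a pass nevertheless preserves the small eigenvalues of $\Gamma$ up to a constant *factor*, however small they are.

**Proposition 5** *Let $g$ be a positive integer, $\eta=1/g$, $T=gm$ and $\Phi=I-(W_T+W_T^*)/2$. Then $\Phi\succeq0$, $B\preceq E\Phi\preceq2B$, and*
$$\Pr\{\Phi\succeq B/2\}\ge1-2me^{-g/832}.$$

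We use the following consequence of Lemma 2.1 in Tropp [18]. If $\Xi_1,\dots,\Xi_T$ are adapted self-adjoint matrices of dimension at most $m$ with $\|\Xi_t\|\le1$, then with probability at least $1-me^{-\tau}$
$$\sum_t\big(\Xi_t-E_{t-1}\Xi_t-E_{t-1}\Xi_t^2\big)\preceq\tau.\tag{3}$$
Indeed $\ln E_{t-1}e^{\Xi_t}\preceq E_{t-1}\Xi_t+E_{t-1}\Xi_t^2$. By that lemma, the trace exponential of the partial sums in (3) is then a supermartingale starting at a value of at most $m$, and Markov's inequality applies.

**Proof.** Positivity follows from $\|W_T\|\le1$. Put $U=I-\eta C=I-\Gamma/T$, so that $E\Phi=I-U^T$. The bounds on $E\Phi$ follow from
$$\frac s{1+s}\le1-e^{-s}\le1-(1-s/T)^T\le\min\{s,1\}\le\frac{2s}{1+s},\qquad 0\le s\le T.$$
Both $\Phi$ and $B$ vanish on $H_S^\perp$. We therefore work on $H_S$, where $B^{-1}=I+\Gamma^{-1}$ and $\|\Gamma^{-1/2}x_i\|\le1$.

*A martingale.* Define
$$w_t=W_{t-1}^*\xi_t,\quad a_t=B^{-1/2}U^{T-t}\xi_t,\quad b_t=B^{-1/2}w_t,\quad Y_t=\tfrac12(a_tb_t^*+b_ta_t^*).$$
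The telescoping identity $W_T-U^T=-\eta\sum_tU^{T-t}(\xi_t\xi_t^*-C)W_{t-1}$ gives
$$B^{-1/2}(E\Phi-\Phi)B^{-1/2}=\eta\sum_{t=1}^T(E_{t-1}Y_t-Y_t).\tag{4}$$
Since $U$ commutes with $B$ and $0\preceq U\preceq I$,
$$\|a_t\|^2\le2,\qquad\sum_tE_{t-1}a_ta_t^*\preceq B^{-1}\sum_{i<T}U^iC=gB^{-1}(I-U^T)\preceq2g.\tag{5}$$

*Bounds on $b_t$.* Let $\Omega_t$ be the event that no index occurs more than $2g$ times among $i_1,\dots,i_t$. On $\Omega_t$ we have $\sum_{s\le t}\xi_s\xi_s^*\preceq2g\Gamma$. Chernoff's bound gives $\Pr(\Omega_T^c)\le me^{-g/3}$.

Fix $v$, and put $v_s=W_sv$ and $r_s=\langle\xi_s,v_{s-1}\rangle=\langle w_s,v\rangle$. From $v_s=v_{s-1}-\eta r_s\xi_s$ and $\eta\|\xi_s\|^2\le1$ we obtain
$$\|v_s\|^2\le\|v_{s-1}\|^2-\eta r_s^2,\tag{6}$$
$$\|v_s-v\|^2\le\|v_{s-1}-v\|^2-\eta r_s^2+2\eta r_s\langle\xi_s,v\rangle.\tag{7}$$
Summing (6) gives $\sum r_s^2\le g\|v\|^2$. Summing (7) and applying the Cauchy–Schwarz inequality gives $\sum r_s^2\le4\sum\langle\xi_s,v\rangle^2$. On $\Omega_T$ the operator $X=\sum_tw_tw_t^*$ thus satisfies both $X\preceq g$ and $X\preceq8g\Gamma$, whence
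$$\Big\|\sum_tb_tb_t^*\Big\|=\|X^{1/2}(I+\Gamma^{-1})X^{1/2}\|\le9g.\tag{8}$$

The vector $w_t$ results from applying the first $t-1$ steps to $\xi_t$ in reverse order. By (6) for that order, $w_t=\xi_t-\eta\sum_{s<t}r_s'\xi_s$ with $\sum r_s'^2\le g$. On $\Omega_{t-1}$ it follows that $\|\Gamma^{-1/2}w_t\|\le1+\eta\sqrt{2g}\sqrt g=1+\sqrt2$, so
$$\|b_t\|^2=\|w_t\|^2+\|\Gamma^{-1/2}w_t\|^2\le8.\tag{9}$$

*Concentration.* Multiply $b_t$ and $Y_t$ by the indicator of $\Omega_{t-1}$, which is known at time $t-1$. Now (9) holds everywhere, and (4) and (8) still hold on $\Omega_T$. We have $\|Y_t\|\le4$ and
$$Y_t^2\preceq\tfrac12\big(\|b_t\|^2a_ta_t^*+\|a_t\|^2b_tb_t^*\big)\preceq4a_ta_t^*+b_tb_t^*.$$
Let $\theta=1/208$ and $\Xi_t=-\theta Y_t-4\theta^2b_tb_t^*$. Then $\|\Xi_t\|\le1$ and
$$\Xi_t^2\preceq2\theta^2Y_t^2+256\,\theta^4b_tb_t^*\preceq8\theta^2a_ta_t^*+4\theta^2b_tb_t^*.$$
The terms in $E_{t-1}b_tb_t^*$ now cancel, and we get
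$$\Xi_t-E_{t-1}\Xi_t-E_{t-1}\Xi_t^2\succeq\theta(E_{t-1}Y_t-Y_t)-4\theta^2b_tb_t^*-8\theta^2E_{t-1}a_ta_t^*.$$
Suppose that $\Omega_T$ occurs and that (3) holds with $\tau=g/832$. By (5) and (8), the operator in (4) is then at most $\tau/(\theta g)+52\theta=1/2$. Hence $\Phi\succeq E\Phi-B/2\succeq B/2$. ■

### 3.3 Reusing the Pass

**Lemma 6** *Let $\Lambda<1$ and $L\ge\ln(3/\lambda)$. There is a self-adjoint, $(j,e^u/\Lambda)$-representable $P$ with $j\lesssim L^3N(Q)$ such that, for all $S$,*
$$\tfrac14(B+\Lambda)^{-1}\preceq P\preceq4(B+\Lambda)^{-1}.$$

**Proof.** Apply Proposition 5 with $g=\lceil832\ln(4/\lambda)\rceil$. The exceptional probability is then at most $\Lambda/2$, and $T\lesssim Lm$. Let $P_0=E(\Phi+\Lambda)^{-1}$. Using the operator convexity of the inverse on the left and $B+\Lambda\preceq2$ on the right,
$$\tfrac12(B+\Lambda)^{-1}\preceq P_0\preceq2(B+\Lambda)^{-1}+\tfrac12\preceq3(B+\Lambda)^{-1}.$$
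It therefore suffices to achieve $\|P-P_0\|\le1/8$.

*Approximating the inverse.* On $[-1,1]$ we have the Chebyshev expansion $(1+\Lambda-v)^{-1}=\sum_i\alpha_i\mathcal T_i(v)$, where
$$\alpha_0=(\Lambda^2+2\Lambda)^{-1/2},\qquad\alpha_i=2\alpha_0\big(1+\Lambda+\sqrt{\Lambda^2+2\Lambda}\big)^{-i}\quad(i\ge1).$$
The coefficients are positive and sum to $1/\Lambda$. The truncation $p$ at degree $d$ has error at most $(1+\sqrt\Lambda)^{-d}/\Lambda$, which is at most $1/16$ for some $d\lesssim L/\sqrt\Lambda$. Also $|p|\le1/\Lambda$ on $[-1,1]$, and $|p|_1\le e^d/\Lambda$. Keeping $\eta=1/g$ fixed, define for every $t\geq 0$
$$F(t)=E\,p\big((W_t+W_t^*)/2\big).$$
This is self-adjoint and $(t,1/\Lambda)$-representable, and $\|F(T)-P_0\|\le1/16$.

*Shortening the pass.* Let $q(v)=\sum_t\beta_tv^t$ be given by Lemma 3 for $T$ and $\tau=d\ln(em)+\ln(32/\Lambda)$. Set
$$P=\sum_t\beta_tF(t).$$
Since $T\tau\lesssim L^3m/\sqrt\Lambda=L^3Q$, the order and the bound are as claimed. It remains to show $\|P-F(T)\|\le1/16$.

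Expand $p((W_t+W_t^*)/2)$ into words of length at most $d$ in $W_t$ and $W_t^*$. The coefficients do not depend on $t$, and their absolute values sum to at most $e^d/\Lambda$. Consider a word $\omega$ of length $i\ge1$, written in an orthonormal basis of $H_S$. Each entry of $\omega(W_t,W_t^*)$ is a sum of at most $m^{i-1}$ entries of $W_t^{\otimes i}$, at positions which do not depend on $t$. By independence
$$E\,W_t^{\otimes i}=\Theta^t,\qquad\Theta=E\,(I-\eta\xi_1\xi_1^*)^{\otimes i},\qquad0\preceq\Theta\preceq I.$$
The spectral theorem gives $\|\Theta^T-q(\Theta)\|\le2e^{-\tau}$. An operator on $H_S$ has norm at most $m$ times its largest absolute entry, so
$$\Big\|E\,\omega(W_T,W_T^*)-\sum_t\beta_tE\,\omega(W_t,W_t^*)\Big\|\le2m^de^{-\tau}.$$
For the empty word, and for every word on $H_S^\perp$, the difference is $1-q(1)$, and the same bound holds. Summing over the words gives $\|P-F(T)\|\le2(em)^de^{-\tau}/\Lambda=1/16$. ■

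**Proof of Theorem 2 for $\Lambda<1$.** Lemma 4 with $\nu=1/m$ and accuracy $1/(2m+2)$ gives a polynomial $J$ in $\Gamma$, of order $\lesssim L^2N(m)\le L^2N(Q)$, with
$$\tfrac12(I+\Gamma)^{-1}\preceq J\preceq\tfrac32(I+\Gamma)^{-1}.$$
Put $K=(\Gamma+\Lambda)J$, so that $A(S)=mJK^{-1}b_S$ exactly. For $s\geq 0$ the number $(s+\Lambda)/(s+1)$ lies between the maximum and the sum of $s/(1+s)$ and $\Lambda$. Therefore $\frac14(B+\Lambda)\preceq K\preceq\frac32(B+\Lambda)$.

With $P$ from Lemma 6, the operator $G=I-K^{1/2}PK^{1/2}/6$ satisfies $0\preceq G\preceq95/96$. Define
$$\Psi=mJ\sum_{i<s}(I-PK/6)^i(P/6)\,b_S=mJK^{-1/2}(I-G^s)K^{-1/2}b_S .$$
Then $\|\Psi-A(S)\|\le6\lambda^{-1}e^{-s/96}$, which is at most $\delta$ for some integer $s\lesssim L$. By the rules of section 2, $\Psi$ has order $\lesssim L^4N(Q)$ and bound at most $me^us\,(1+(m+1)e^{2u}/\Lambda)^s$. The logarithm of this bound is $\lesssim L(u+L)$. ■

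## 4 Transfer Risk Bounds

### 4.1 The Estimator

**Proof of Theorem 1, part 1.** Inequality (2) follows from (1) and Hoeffding's inequality. If $k>m$, train on $m$ examples and evaluate the loss on one more. This estimator is unbiased and bounded by $4/\lambda\le n^{1/4}$. So assume $k\le m$. For $c_1>1$ the hypothesis then forces $\kappa=\sqrt Q+Q/\ln n$.

Put $L=\ln(3/(\lambda\epsilon))$. Take $\psi$, $j$ and $M$ from Theorem 2 with $\delta=\epsilon\sqrt\lambda/5$, choosing $u$ as follows.

- If $\Lambda\ge1$, let $u=(\ln n)/16$. Then $(M+1)^2\le4n^{1/8}/\lambda^2\le n^{1/4}$.
- If $\Lambda<1$, then $Q\ge m\ge k$, and the hypothesis gives $\ln n\ge c_1L^5$. Let $u=c(\ln n)/L$ for a small absolute constant $c$. For large $c_1$ we have $u\ge L$, and again $(M+1)^2\le n^{1/4}$.

In both cases $j\lesssim L^5\kappa$, with a constant independent of $c_1$. Thus $2j+1\le k$ if $c_1$ is large enough.

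Draw $i_1,\dots,i_{2j}$ independently and uniformly from $\{1,\dots,m\}$. Rename their distinct values $1,2,\dots$ in order of first appearance, obtaining $i_1',\dots,i_{2j}'\le 2j$. For a $k$-sample with $z_{2j+1}=(x,y)$, define $\mathbf l$ as the expectation over these indices of
$$\big(\langle\psi(z_{i'_1},\dots,z_{i'_j}),x\rangle-y\big)\big(\langle\psi(z_{i'_{j+1}},\dots,z_{i'_{2j}}),x\rangle-y\big).\tag{10}$$
Then $|\mathbf l|\le(M+1)^2\le n^{1/4}$.

Renaming does not change the joint law of i.i.d. examples. We may therefore compute $E\,\mathbf l$ with the original indices, a sample $S\sim D^m$ and an independent point $(x,y)\sim D$. Given $S$ and $(x,y)$, the two factors in (10) are independent. Hence $E\,\mathbf l=E(\langle\Psi(S),x\rangle-y)^2$, where $\Psi(S)$ is the average in Theorem 2. This differs from $\rho(D)$ by at most $\delta(2\lambda^{-1/2}+2+\delta)\le\epsilon$. ■

### 4.2 A Family of Hard Tasks

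We construct tasks on which the risk depends on the product of $r$ signs, each of which is rarely observed. Fix a positive integer $r$ such that
$$\gamma:=6400\ln(er)\max\{\lambda r^3,\ r/m\}\le1.\tag{11}$$
Multiplying all inputs by $\alpha\le1$ has the same effect as replacing $\lambda$ by $\lambda/\alpha^2$. In this subsection we may thus replace $\lambda$ by $\max\{\lambda,1/(mr^2)\}$. After this replacement $\Lambda r^2\ge1$ and $\gamma=6400\lambda r^3\ln(er)$.

Let $e_1,\dots,e_r$ be orthonormal, $e_{r+1}=e_1$ and $a=10\sqrt{\lambda r}\le1$. For $\sigma\in\{\pm1\}^r$ put $v_i=(e_i-\sigma_ie_{i+1})/2$. For $s\in[0,1]$, the task $D_{s,\sigma}$ draws one of the following types of example:

- the *signal* $(ae_1,1)$, with probability $1/2$;
- the $i$-th *edge* $(v_i,0)$, with probability $s/(2r)$, for $i=1,\dots,r$;
- the point $(0,0)$, with probability $(1-s)/2$.

**Lemma 7** *For all $s$ and $\sigma$ we have $\rho(D_{s,\sigma})\le6r^3$. If $\prod\sigma_i=1$ then $\rho(D_{\gamma,\sigma})\le0.06$. If $\prod\sigma_i=-1$ then $\rho(D_{\gamma,\sigma})\ge0.27$.*

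**Proof.** Let $m_0$ count the signals and $m_i$ the $i$-th edges in $S$, and put $\mu=sm/(2r)$. With $h=A(S)$, $w=a\langle h,e_1\rangle$ and $d_i=\langle h,v_i\rangle$, the optimal value of the ridge objective is
$$V=\frac{m_0}m(1-w)^2+\sum_i\frac{m_i}md_i^2+\lambda\|h\|^2\le1 .$$
We have $0\le w\le1$, since otherwise $0$ or $h/w$ would be better than $h$. The risk of $h$ is $\frac12(1-w)^2+\frac\mu m\sum d_i^2$.

The event $\Omega$ that $m_i\ge\mu/2$ for all $i\ge1$ fails with probability at most $re^{-\mu/8}$. On $\Omega$ we have $\frac\mu m\sum d_i^2\le2V$, and in any case $\sum d_i^2\le\|h\|^2\le V/\lambda$. So if $V\le V_0$ for all samples, then
$$E\,\frac\mu m\sum_id_i^2\le V_0\big(2+r^3\mu e^{-\mu/8}\big).\tag{12}$$
Taking $V_0=1$ and using $\mu e^{-\mu/8}\le3$ proves the first claim.

Now let $s=\gamma$, so that $\mu=3200\Lambda r^2\ln(er)\ge3200\ln(er)$ and $m\ge6400$. The bracket in (12) is then at most $3$, and $\Pr(\Omega)\ge0.99$. Put $\pi_i=\sigma_1\cdots\sigma_{i-1}$.

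If $\prod\sigma_i=1$, the vector $a^{-1}\sum\pi_ie_i$ fits every example, so $V\le\lambda r/a^2=1/100$. Outside an event of probability at most $e^{-m/16}$ we have $m_0\ge m/4$, and then $(1-w)^2\le0.04$. Hence $\rho\le0.02+e^{-m/16}+0.03\le0.06$.

If $\prod\sigma_i=-1$, then $e_1=\sum\pi_iv_i$. On $\Omega$ this gives
$$w^2\le a^2r\sum_id_i^2\le200\Lambda r^2/\mu\le1/16,$$
so $\rho\ge0.99\cdot9/32\ge0.27$. ■

**Lemma 8** *Let $M\ge e$. If $\mathbf l:Z^k\to[-M,M]$ has bias at most $1/20$ for $\rho$ on every $D_{s,\sigma}$, then*
$$k\gtrsim\min\Big\{\frac r\gamma,\ \frac r{\sqrt\gamma}+\frac{r^2}{\gamma\ln M}\Big\}.$$

**Proof.** Define
$$\varphi(s)=2^{-r}\sum_\sigma\Big(\prod_i\sigma_i\Big)E_{S\sim D_{s,\sigma}^k}\mathbf l(S).$$
Expanding over the sequences of $k$ types shows that $\varphi$ is a polynomial of degree at most $k$, and that for complex $s$
$$|\varphi(s)|\le M\big(\tfrac12+\tfrac12|s|+\tfrac12|1-s|\big)^k\le Me^{k|s|}.$$
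A sequence with fewer than $r$ edges gives a sample independent of some $\sigma_i$, and so contributes zero. Thus $\varphi$ is divisible by $s^r$. By Lemma 7, $|\varphi|\le7r^3$ on $[0,1]$ and $|\varphi(\gamma)|\ge1/20$.

Let $f(\zeta)=\varphi(\zeta^2)/(7r^3)$, so that $|f|\le1$ on $[-1,1]$. The maximum principle for $f(\zeta)/\zeta^{2r}$ yields a point $\zeta_0$ with
$$|\zeta_0|=e^4\sqrt\gamma,\qquad\ln|f(\zeta_0)|\ge8r-\ln(140r^3)\ge3r.\tag{13}$$
Bernstein's growth inequality for polynomials bounded on $[-1,1]$ gives
$$|f(\zeta)|\le\big(|\zeta|+\sqrt{1+|\zeta|^2}\big)^{2k}\le e^{2k|\zeta|}.$$
With (13) this proves $k\gtrsim r/\sqrt\gamma$.

It remains to prove that $k\gtrsim r/\gamma$ or $k\ln M\gtrsim r^2/\gamma$. Put $R=\sqrt{(\ln M)/k}$. There are three cases.

- If $R\ge1$, then $k\ln M\ge k^2\gtrsim r^2/\gamma$.
- If $|\zeta_0|\ge R$, then $3r\le\ln M+k|\zeta_0|^2\le2k|\zeta_0|^2$, so $k\gtrsim r/\gamma$.
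- If $|\zeta_0|<R<1$, consider the upper or lower half-disc of radius $R$ containing $\zeta_0$. We have $\ln|f|\le0$ on its diameter and $\ln|f|\le2\ln M$ on its arc. The harmonic measure of the arc at $\zeta$ is $\frac2\pi\big|\arg\frac{R+\zeta}{R-\zeta}\big|\le2|\zeta|/R$. Subharmonicity of $\ln|f|$ gives $3r\le4|\zeta_0|\sqrt{k\ln M}$, so $k\ln M\gtrsim r^2/\gamma$. ■

### 4.3 Indistinguishable Environments

**Proof of Theorem 1, part 2.** Let $n$ be finite. Since $k\ge1$, a small choice of $c_0$ lets us assume that $\kappa$ exceeds a large absolute constant. The same then holds for $m$ and $1/\lambda$. We first choose $r\le\lambda^{-1/2}$, independently of $n$, so that (11) holds and
$$\min\Big\{\frac r\gamma,\ \frac r{\sqrt\gamma}+\frac{r^2}{\gamma\ln n}\Big\}\gtrsim\frac\kappa{\ln(3/\lambda)}.\tag{14}$$

If $\Lambda\ge1$, take $r=1$. Then $\gamma=6400/Q$, and (14) is immediate.

If $\Lambda<1$, put $m'=m/(6400\ln(em))\geq 1$ and $r=\lfloor\min\{\Lambda^{-1/2},m'\}\rfloor$. Then $\gamma\le r/m'\le1$, and the left side of (14) is at least $\min\{m',\sqrt{rm'}+rm'/\ln n\}$. Either $r\ge m'/2$ or $rm'\ge Qm'/(2m)$. In both cases this minimum is $\gtrsim\kappa m'/m$, which proves (14) because $m<1/\lambda$.

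Consider the environments supported on the tasks $D_{s,\sigma}$. All these tasks live on one finite set, so the pairs $(\mathbf D_{\mathcal E},\mathbf R_m(A,\mathcal E))$ form a compact convex set of finite dimension. With $M=60r^3n$, the minimax theorem gives
$$\min_{|\mathbf l|\le M}\ \operatorname*{osc}_{s,\sigma}\big(\rho(D_{s,\sigma})-E_{D_{s,\sigma}^k}\mathbf l\big)=\max_{\mathcal E_0,\mathcal E_1}\Big(\mathbf R_m(A,\mathcal E_1)-\mathbf R_m(A,\mathcal E_0)-M\|\mathbf D_{\mathcal E_1}-\mathbf D_{\mathcal E_0}\|_1\Big),$$
where osc denotes the maximum minus the minimum.

Suppose this value were at most $1/10$. Adding a constant to the minimizer would give an estimator with bias at most $1/20$, bounded by $2M+6r^3$. Since $\ln(2M+6r^3)\lesssim\ln n$, Lemma 8 and (14) would contradict the hypothesis on $k$ when $c_0$ is small.

So the value exceeds $1/10$. The maximizing environments have the required gap in transfer risk, and $\|\mathbf D_{\mathcal E_1}-\mathbf D_{\mathcal E_0}\|_1\le6r^3/M=1/(10n)$. The total variation distance is half of this norm.

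If the hypothesis holds for $n=\infty$, it holds for every admissible finite $n$, and compactness gives two environments with equal induced distributions. ■

## 5 Comparison to Other Results

### 5.1 Bounds for Meta-Learning

The bounds for ridge regression in [11], [12] and [8] pass from training error to risk through a within-task estimation term. In the worst case over environments, that term is not small for $\lambda\le1/m$. Theorem 4 of [11] and the support/query analysis of Chen et al. [7] have no such term, but they require $k>m$.

For equal sample sizes $k=m$ and $\lambda<1/m$, Theorem 1 reduces the within-task term to $\epsilon$ as soon as
$$m^3\lambda\ge cL^{20}\quad\text{and}\quad\ln n\ge cL^5(m\lambda)^{-1/2},\qquad L=\ln(3/(\lambda\epsilon)),$$
for an absolute constant $c$. The number of tasks is very large, so this describes the information in a meta-sample and is not a practical procedure. By part 2, no procedure can obtain substantial savings in $k$ over $\min\{m,1/\lambda\}$ from polynomially many tasks.

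Aliakbarpour et al. [1] and Alon et al. [2] determine how few examples per task permit meta-learning in realizable classification. Their criterion is the error of the best hypothesis in the learnt class, in which the future sample size does not appear. The first two regimes of Theorem 1 exist only because that size is finite.

### 5.2 Polynomial Methods

Kong and Valiant [10] estimate the error of the best linear predictor through polynomial approximation of the inverse covariance. Lemma 4, and the upper bound $\lambda^{-1/2}$ it yields, follow their idea. The trade-off between $k$ and $\ln n$ has a one-dimensional precedent in binomial mixtures [19]. The duality in section 4.3, and its combination with complex analysis, follow Polyanskiy and Wu [14]. Wang and Xu [20] use harmonic measure to study extrapolation of the population ridge bias in the penalty.

The closest technical precedent for Lemma 6 is Sherstov's polynomial for surjectivity [17]. He expands an outer Chebyshev polynomial into conjunctions and approximates each of them to exponential accuracy. Here noncommuting words in a pass take the place of the conjunctions, and Proposition 5 supplies the link to ridge regression.

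Accelerating repeated sweeps by a polynomial is classical [5]. Concentration of random matrix products in norm is studied in [9], whereas we need a bound relative to $B$. Encoding a parity along a chain is familiar from lower bounds for Hamiltonian simulation [4]. To our knowledge the rate $(m/\lambda)^{1/4}$ is new both as an upper and as a lower bound, as is the transition at $\lambda=m^{-3}$.

## 6 Two Meta-Algorithms for Regression

For a map $\phi$ from an input set into the unit ball of $H$, let $A_\phi$ be ridge regression on the features $\phi(x)$. Let $\mathbf l(A_\phi,S)$ be the estimator of Theorem 1 applied to the transformed sample.

### 6.1 Selection of a Feature Map

Choosing between algorithms might be easier than estimating their transfer risks. In fact the threshold is the same.

**Corollary 9** *Under the hypothesis of part 1 of Theorem 1, choose among $K$ feature maps one minimizing $\sum_i\mathbf l(A_\phi,S_i)$. With probability at least $1-\delta$, its transfer risk exceeds the best by at most $2\epsilon+2n^{-1/4}\sqrt{2\ln(2K/\delta)}$.*

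*Under the hypothesis of part 2 there are two feature maps such that every selection rule, in some environment, has excess transfer risk at least $1/10$ with probability at least $0.45$.*

**Proof.** The first statement is (2) with a union bound.

For the second, let the inputs be pairs $(x',x'')$, and let the feature maps be the two coordinates. In every task of section 4.2 the label is a fair coin. We can therefore join two such tasks by drawing a common label and then drawing $x'$ and $x''$ independently from the two conditional laws.

Let one environment join independent draws from $\mathcal E_0$ and $\mathcal E_1$, and let the other do so in the opposite order. The better coordinate is different in the two environments, with a gap of at least $1/10$.

The labels are independent of the tasks, so given the labels the two coordinate sequences are independent. The laws of a $k$-sample are thus within total variation distance $2/(20n)$, and those of the meta-sample within $1/10$. The two error probabilities therefore sum to at least $0.9$. ■

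### 6.2 CP-Regression

CP-Regression [11] computes a prototype $h_i$ from each $S_i$ by a fixed primer algorithm, normalized so that $\|h_i\|\le1$. For a fixed $\mu\in[0,1]$ it returns
$$\mathbf A(\mathbf S)=A_{G(\mathbf S)^{1/2}},\qquad G(\mathbf S)=(1-\mu)I+\frac\mu n\sum_ih_ih_i^*.$$
The analysis in [11] needs stability both across tasks and within tasks. With the new estimator only the first is needed.

**Corollary 10** *Assume the hypothesis of part 1 of Theorem 1, with $k\le m$, and let $L=\ln(3/(\lambda\epsilon))$. There is an absolute constant $c$ such that for every environment, with probability at least $1-\delta$,*
$$\mathbf R_m(\mathbf A(\mathbf S),\mathcal E)\le\frac1n\sum_{i=1}^n\mathbf l(\mathbf A(\mathbf S),S_i)+\epsilon+\frac{cL^{12}}{\lambda^3n^{1/4}}\Big(1+\sqrt{\ln(1/\delta)}\Big).$$

**Proof.** In $\psi$, the operator of each argument occurs with degree $\lesssim L/\sqrt\lambda$, and there are $j\lesssim L^5/\lambda$ arguments. By (10), $\mathbf l(A_{G^{1/2}},S)$ is a polynomial of degree $\Delta\lesssim L^6\lambda^{-3/2}$ in the inner products $\langle Gx,x'\rangle$ of the inputs. It is bounded by $n^{1/4}$ whenever $0\preceq G\preceq I$.

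Let $\mathbf S^{\setminus i}$ be $\mathbf S$ with $S_i$ deleted. Then
$$G(\mathbf S)=(1-1/n)\,G(\mathbf S^{\setminus i})+(1/n)\big((1-\mu)I+\mu h_ih_i^*\big),$$
which is a convex combination of two positive contractions. By Markov's inequality for polynomials, a polynomial of degree $\Delta$ bounded by $n^{1/4}$ on $[0,1]$ has derivative at most $2\Delta^2n^{1/4}$ there. Deleting a task therefore changes $\mathbf l(\mathbf A(\mathbf S),S)$ by at most $\beta'=2\Delta^2n^{-3/4}$.

Now apply Theorem 12 of Bousquet and Elisseeff [6], at the level of tasks, to the loss $\mathbf l+n^{1/4}\in[0,2n^{1/4}]$. With probability at least $1-\delta$, the expectation $E_{S\sim\mathbf D_{\mathcal E}}\mathbf l(\mathbf A(\mathbf S),S)$ exceeds the average over $\mathbf S$ by at most
$$2\beta'+(4n\beta'+2n^{1/4})\sqrt{\frac{\ln(1/\delta)}{2n}}.$$
By (1), this expectation is within $\epsilon$ of the transfer risk. ■

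## 7 Conclusion

The size of the past tasks needed to evaluate ridge regression, or to select its features, is governed by the quantity $Q$. Between $\lambda=m^{-1}$ and $\lambda=m^{-3}$ the algorithm is unstable, yet its transfer risk is determined to high accuracy by tasks polynomially smaller than the one it will be trained on. Two questions are not settled here.

1. The upper and lower bounds differ by logarithmic factors, which we have not tried to optimize.

2. For $\lambda$ below $m^{-3}$ the lower bound stops a logarithmic factor short of $m$. It is open whether, for polynomially small $\lambda$, the single example separating $k=m$ from $k=m+1$ can hide a constant part of the transfer risk.

## References

[1] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman, Metalearning with very few samples per task, arXiv:2312.13978.

[2] Y. Alon, S. Hanneke, S. Moran, U. Shalit, On the ERM principle in meta-learning, arXiv:2411.17898.

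[3] J. Baxter, A model of inductive bias learning, *Journal of Artificial Intelligence Research* 12, 2000.

[4] D. Berry, G. Ahokas, R. Cleve, B. Sanders, Efficient quantum algorithms for simulating sparse Hamiltonians, *Communications in Mathematical Physics* 270, 2007.

[5] Å. Björck, T. Elfving, Accelerated projection methods for computing pseudoinverse solutions of systems of linear equations, *BIT* 19, 1979.

[6] O. Bousquet, A. Elisseeff, Stability and generalization, *Journal of Machine Learning Research* 2, 2002.

[7] J. Chen, X.-M. Wu, Y. Li, Q. Li, L.-M. Zhan, F.-L. Chung, A closer look at the training strategy for modern meta-learning, *NeurIPS*, 2020.

[8] G. Denevi, C. Ciliberto, D. Stamos, M. Pontil, Incremental learning-to-learn with statistical guarantees, arXiv:1803.08089.

[9] D. Huang, J. Niles-Weed, J. Tropp, R. Ward, Matrix concentration for products, *Foundations of Computational Mathematics* 22, 2022.

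[10] W. Kong, G. Valiant, Estimating learnability in the sublinear data regime, arXiv:1805.01626.

[11] A. Maurer, Algorithmic stability and meta-learning, *Journal of Machine Learning Research* 6, 2005.

[12] A. Maurer, Transfer bounds for linear feature learning, *Machine Learning* 75, 2009.

[13] D. Newman, T. Rivlin, Approximation of monomials by lower degree polynomials, *Aequationes Mathematicae* 14, 1976.

[14] Y. Polyanskiy, Y. Wu, Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens, arXiv:1902.05616.

[15] S. Sachdeva, N. Vishnoi, Faster algorithms via approximation theory, *Foundations and Trends in Theoretical Computer Science* 9, 2014.

[16] A. Shamir, How to share a secret, *Communications of the ACM* 22, 1979.

[17] A. Sherstov, Algorithmic polynomials, arXiv:1801.04607.

[18] J. Tropp, Freedman's inequality for matrix martingales, arXiv:1101.3039.

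[19] R. Vinayak, W. Kong, G. Valiant, S. Kakade, Maximum likelihood estimation for learning populations of parameters, *ICML*, 2019.

[20] Z. Wang, X. Xu, How much is left to learn? Predicting model accuracy beyond the learning curve, arXiv:2612.50236.
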